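# Distributional limits of graph cuts under increasing resolution

Claude

*Autonomous unpublished manuscript*

**Summary.** Li, Munk and Suchan determined the limit law of the optimal balanced cut of a binned sample when the cells are fixed. They left open whether a limit survives when the number $m$ of cells grows with the sample size $n$. We answer this in two settings.

For a fixed neighbourhood radius on a compact metric space, we identify all subsequential limits of Normalized Cut, with no restriction on the growth of $m$. The limit is Gaussian if the optimal population partition is unique. The same holds for Cheeger Cut, provided that in the case of equal volumes the support is connected and the cells have mass $o(n^{-1/2})$. The non-Gaussian equal-volume limit of fixed grids then disappears, and the ordinary bootstrap is consistent. This threshold is sharp, and on coarser grids the limit can depend on the parity of $m$.

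For nearest-neighbour grids in $[0,1]^d$ and an open class of densities, we show that Normalized Cut and Ratio Cut converge at a slower rate, with a transition from Gaussian to Gumbel limits at $m\asymp n^{d/5}$.

## 1. Introduction

Balanced graph cuts cluster data by searching for two large groups of nodes with little weight between them. The standard criteria are Ratio Cut (RCut), Normalized Cut (NCut) and Cheeger Cut (CCut). For a graph built from a random sample, the optimal value is a statistic, and tests or confidence intervals based on it require its limiting distribution.

For neighbourhood graphs with shrinking radius, García Trillos et al. (2016) and Müller and Penrose (2020) proved consistency, and García Trillos et al. (2022) obtained rates. For dense graphs, Khetan and Mj (2024) and Janson et al. (2026) studied the convergence of Cheeger constants through fractional partitions. The sampling error of dense Max-Cut was bounded by Alon et al. (2003) and Rudelson and Vershynin (2007). It has recently been reduced to order $n^{-1/2}$ (Bender and Krauthgamer, 2026; He, 2026; see also Bei and Wu, 2026).

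The closest work is Li, Munk and Suchan (2024), cited below as LMS. They bin the sample into finitely many fixed cells. Their main theorem (LMS, Theorem 3.3) states that the $\sqrt n$-scaled error of the optimal cut converges to $\min_S Z_S$, the minimum over the optimal population partitions. For RCut and NCut the $Z_S$ are Gaussian. For CCut this generally fails when the two sides of $S$ have equal volume. Their Section 6 raises the problem of letting the resolution grow with $n$. To our knowledge, no limit law was available in that regime.

The proof in LMS applies the delta method to a fixed finite list of partitions. This does not extend, because the largest sampling error among unions of $m\le n$ equally likely cells has order $\sqrt{m/n}$. We instead move a nearly optimal partition between sample and population, allow it to change on the way, and round it back to a union of cells.

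Several ingredients are borrowed:

- empirical approximation of zonoids (Bourgain et al., 1989);
- decoupling and symmetrization for cuts (Rudelson and Vershynin, 2007);
- independent and pipage rounding (Khetan and Mj, 2024; Ageev and Sviridenko, 2004);
- Lagrange multipliers in the asymptotics of optimal values (Shapiro, 1991).

Our nearest-neighbour result is related to grid isoperimetry (Bollobás and Leader, 1991), to rigidity of interfaces in weak disorder (Bovier and Külske, 1994), and to extremes of density estimators (Bickel and Rosenblatt, 1973).

### 1.1. Informal statement of the main theorems

**Theorems 3.1 and 3.3 (informal).** *Let the cells shrink as $n\to\infty$.*

1. *At a fixed radius, the $\sqrt n$-scaled error of NCut converges along subsequences to $\min_f\{Z_f+\Gamma(f)\}$, however $m$ grows. Here $f$ ranges over the optimal continuum partitions, $Z$ is an explicit Gaussian process, and $\Gamma$ is a deterministic penalty recording how the grid breaks ties. A unique optimum gives a Gaussian limit along the full sequence.*
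2. *The same holds for CCut. For equal volumes, this requires a connected support and cells of mass $o(n^{-1/2})$.*
3. *On a nearest-neighbour grid with $L^d$ cells, and for an open class of densities, the optimal NCut and RCut partitions are exactly flat. Their relative error has scale $\sqrt{L/n}$. Its limit is of Gaussian type for $L^5\ll n$ and, after recentring and rescaling, of Gumbel type for $L^5\gg n$.*

### 1.2. Outline

Section 2 sets up the model. Section 3 states the limit theorems and bootstrap consistency. Section 4 shows that the threshold for CCut is sharp and discusses testing. Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Modelling and assumptions

Let $X_1,\dots,X_n$ be i.i.d. with law $\nu$ on a metric space, and let $D$ be the support of $\nu$. For each $n$, split $D$ into $m=m_n$ nonrandom measurable cells $D_i$, each with a marked point. Distinct cells are adjacent, written $i\sim j$, if their marked points are within distance $t$. Let $Y_i$ count the observations in $D_i$, and put
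$$p_i=\nu(D_i),\qquad \hat p_i=Y_i/n,\qquad \tau_n=\max_i p_i .$$

**Definition 1.** The *population graph* $\mathcal G_n$ has weights $p_ip_j1_{i\sim j}$, and the *empirical graph* $\widehat{\mathcal G}_n$ has weights $\hat p_i\hat p_j1_{i\sim j}$. We identify a set $S$ of cells with its union. Let $\operatorname{cut}(S)$ be the weight between $S$ and $S^c$, and $\operatorname{vol}(S)$ the sum of the weighted degrees in $S$. The balancing terms are:

| Cut | XC | $\operatorname{Bal}(S)$ |
|---|---|---|
| RCut | RC | $\#S\cdot\#S^c$ |
| NCut | NC | $\operatorname{vol}(S)\operatorname{vol}(S^c)$ |
| CCut | CC | $\min\{\operatorname{vol}(S),\operatorname{vol}(S^c)\}$ |

Put $\mathrm{XC}_S=\operatorname{cut}(S)/\operatorname{Bal}(S)$. Let $\mathrm{XC}$ be its minimum over all $S$ with $\operatorname{Bal}(S)>0$, or zero if there is no such $S$.

RCut vanishes as soon as one cell is empty, so it cannot be treated for unrestricted $m$. Until Section 3.3 we consider NCut and CCut under the following assumptions.

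- **(M1)** $D$ is compact and $\nu$ has no atoms.
- **(M2)** The radius $t\in(0,\operatorname{diam}D)$ is fixed, and every sphere of radius $t$ is $\nu$-null.
- **(M3)** $\max_i\operatorname{diam}D_i\to0$.

Any compactly supported density on $\mathbb R^d$ is allowed. No smoothness, margin or curvature condition is imposed.

**Definition 2.** Let $k(x,y)=1\{\operatorname{dist}(x,y)\le t\}$ and $Kf=\int k(\cdot,y)f(y)\,\nu(dy)$. Let $\mathcal F$ be the set of measurable $f:D\to[0,1]$ with the weak topology of $L^2(\nu)$. It is compact and metrizable. Writing $\nu(g)=\int g\,d\nu$, set
$$\operatorname{cut}(f)=\nu\big(fK(1-f)\big),\qquad \operatorname{vol}(f)=\nu(fK1).$$
Define $\operatorname{Bal}(f)$ as above, with $1-f$ as the complement. Let $c$ be the infimum of $\operatorname{cut}(f)/\operatorname{Bal}(f)$ over $\operatorname{Bal}(f)>0$, and let $\mathcal F_*$ be the set of minimizers.

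**Definition 3.** For NCut put $\Theta_f=\{(\operatorname{vol}(1-f),\operatorname{vol}(f))\}$. For CCut let $\Theta_f$ be $\{(1,0)\}$, $\{(0,1)\}$, or the segment joining these points, according as $\operatorname{vol}(f)$ is smaller than, larger than, or equal to $\operatorname{vol}(1-f)$. For $\theta\in\Theta_f$ define
$$
\begin{aligned}
g_1^\theta&=K(1-f)-c\theta_1K1-cK\big(\theta_1f+\theta_2(1-f)\big),\\
g_2^\theta&=Kf-c\theta_2K1-cK\big(\theta_1f+\theta_2(1-f)\big).
\end{aligned}
$$
We call $\theta$ a *multiplier* of $f$ if $fg_1^\theta+(1-f)g_2^\theta=g_1^\theta\wedge g_2^\theta$ almost everywhere.

The numbers $g_1^\theta(x)$ and $g_2^\theta(x)$ are the first-order costs of adding mass at $x$ to either side.

**Lemma 2.1.** *Assume (M1)–(M3).*

1. *$\mathcal F_*$ is nonempty and compact, and $\mathrm{XC}(\mathcal G_n)\to c$. If $\mathrm{XC}_{S_n}(\mathcal G_n)\to c$, then all limit points of $1_{S_n}$ lie in $\mathcal F_*$.*
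2. *Every $f\in\mathcal F_*$ has a multiplier. It is unique if $\Theta_f$ is a singleton or $D$ is connected.*

Our last assumption is void for NCut.

- **(M4)** For CCut, if some $f\in\mathcal F_*$ has $\operatorname{vol}(f)=\operatorname{vol}(1-f)$, then $D$ is connected and $\sqrt n\,\tau_n\to0$.

## 3. Main results

### 3.1. Limiting distributions at a fixed radius

For $f\in\mathcal F_*$ with multiplier $\theta$, put
$$\psi_f=(g_1^\theta\wedge g_2^\theta)/\operatorname{Bal}(f).$$
Let $(Z_f)_{f\in\mathcal F_*}$ be the centred Gaussian process with covariance $\operatorname{Cov}_\nu(\psi_f,\psi_{f'})$. We take a continuous version, which the proof provides.

Define $\Gamma_n(1_S)=\sqrt n\,(\mathrm{XC}_S(\mathcal G_n)-\mathrm{XC}(\mathcal G_n))$ for unions of cells with positive balance, and $\Gamma_n=\infty$ elsewhere on $\mathcal F$. Recall that $\Gamma_n$ *epi-converges* to $\Gamma$ if two conditions hold for each $f$:

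- $\liminf\Gamma_n(f_n)\ge\Gamma(f)$ for every sequence $f_n\to f$;
- $\Gamma_n(f_n)\to\Gamma(f)$ for some sequence $f_n\to f$.

On a separable metric space, every sequence of functions has an epi-convergent subsequence (Dal Maso, 1993, Theorem 8.5). The next theorem therefore describes all possible limits.

**Theorem 3.1.** *Assume (M1)–(M4), let $\mathrm{XC}\in\{\mathrm{NC},\mathrm{CC}\}$, and put $T_n=\sqrt n\,(\mathrm{XC}(\widehat{\mathcal G}_n)-\mathrm{XC}(\mathcal G_n))$.*

1. *Along any subsequence on which $\Gamma_n$ epi-converges to $\Gamma$, we have $\min_{\mathcal F_*}\Gamma=0$ and*
$$T_n\xrightarrow{D}\min_{f\in\mathcal F_*}\{Z_f+\Gamma(f)\}.$$
*In particular, $(T_n)$ is tight.*
2. *If $\mathcal F_*=\{f,1-f\}$, then along the full sequence*
$$T_n=\frac1{\sqrt n}\sum_{l=1}^n\big(\psi_f(X_l)-\nu(\psi_f)\big)+o_P(1)\xrightarrow{D}\mathcal N(0,\operatorname{Var}_\nu\psi_f).$$

For NCut, the number of cells may grow arbitrarily slowly, or so fast that almost all cells are empty.

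For CCut, part 2 includes equal volumes, so the dichotomy of LMS is absent on fine grids. A fixed grid must pay for a random imbalance of order $n^{-1/2}$. A fine grid can remove that imbalance by reassigning cells, at the linear price given by the multiplier.

### 3.2. Validity of the bootstrap

On a fixed grid, equal-volume CCut is covered only by the $M_n$-out-of-$n$ bootstrap with $M_n=o(n)$ (LMS, Theorem 3.4). Here this modification is unnecessary. Build $\widehat{\mathcal G}_n^*$ from counts $Y^*\sim\operatorname{Mult}(n,Y/n)$.

**Theorem 3.2.** *In the setting of Theorem 3.1(2), the conditional law of $\sqrt n\,(\mathrm{XC}(\widehat{\mathcal G}_n^*)-\mathrm{XC}(\widehat{\mathcal G}_n))$ given the sample converges weakly in probability to $\mathcal N(0,\operatorname{Var}_\nu\psi_f)$.*

### 3.3. Limiting distributions on nearest-neighbour grids

We now let the radius shrink with the cells. Split $[0,1]^d$, $d\ge2$, into $m=L^d$ equal cubes, and join cubes that share a face. Let $\mathrm{XC}\in\{\mathrm{NC},\mathrm{RC}\}$. The *slabs* are the sets $A_{a,j}=\{x_a\le j/L\}$, $0<j<L$.

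For a density $\rho$, put $w_a(s)=\int_{\{x_a=s\}}\rho^2$. Let $v_a(s)=\int_0^sw_a\big/\int_0^1w_a$ for NCut and $v_a(s)=s$ for RCut, and set
$$\Phi_a=\frac{w_a}{v_a(1-v_a)}.$$
Fix a positive $C^1$ product probability density $\chi$ on the cube, with $\chi\equiv1$ for RCut. We assume:

- **(A1)** $\nu$ has a positive density $\rho\in C^2([0,1]^d)$ with $\|\rho^2/\int\rho^2-\chi\|_{C^1}\le\eta$.
- **(A2)** $L\to\infty$ and $L^{\max(d,3)}\log^4n=o(n)$.
- **(A3)** $\Phi_1$ has a unique minimizer $s_*$, and $\Phi_1''(s_*)>0$. Either $\min\Phi_a>\Phi_1(s_*)$ for all $a\ge2$, in which case put $r=1$, or $\rho$ is invariant under permutations of the coordinates, in which case put $r=d$.

For NCut, (A1) admits a neighbourhood of every smooth positive product density, including bimodal ones. For $d\ge3$, (A2) admits all $m=o(n/\log^4n)$.

Let $j_n$ minimize $j\mapsto\mathrm{XC}_{A_{1,j}}(\mathcal G_n)$. Let $j_n+\vartheta_n$ be the vertex of the parabola through the values at $j_n-1,j_n,j_n+1$, so that $|\vartheta_n|\le1/2$. Define
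$$
\varsigma^2=\frac{2\int_{\{x_1=s_*\}}\rho^3}{w_1(s_*)^2},\qquad
\kappa_n=\frac{\Phi_1''(s_*)}{2\varsigma\Phi_1(s_*)}\sqrt{\frac n{L^5}},\qquad
W_n=\frac1\varsigma\sqrt{\frac nL}\left(\frac{\mathrm{XC}(\widehat{\mathcal G}_n)}{\mathrm{XC}(\mathcal G_n)}-1\right).
$$
Finally, let $\xi_{a,j}=(N_{a,j}+N_{a,j+1})/\sqrt2$ for independent standard normal $N_{a,j}$.

**Theorem 3.3.** *There is $\eta>0$, depending only on $\chi$ and $d$, such that the following holds under (A1)–(A3). With probability tending to one, every optimal partition of $\widehat{\mathcal G}_n$ consists of a slab and its complement. Moreover:*

1. *If $\kappa_n\to\infty$ and $\limsup|\vartheta_n|<1/2$, then $W_n$ converges in law to the minimum of $r$ independent standard normal variables.*
2. *If $\kappa_n\to\kappa\in(0,\infty)$ and $\vartheta_n\to\vartheta$, then*
$$W_n\xrightarrow{D}\min_{a\le r,\ j\in\mathbb Z}\{\xi_{a,j}+\kappa(j^2-2j\vartheta)\}.$$
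3. *If $\kappa_n\to0$, let $b_n>0$ solve $re^{-b_n^2/2}=(2\kappa_nb_n^3)^{1/2}$. Then, for all $x\in\mathbb R$,*
$$\mathbb P\big(-b_n(W_n+b_n)\le x\big)\to\exp(-e^{-x}).$$

All three regimes of $\kappa_n$ occur for $d\in\{2,3,4\}$. For $d\ge5$, (A2) forces $\kappa_n\to\infty$.

## 4. Examples and applications

### 4.1. The critical resolution of Cheeger Cut

The condition $\sqrt n\,\tau_n\to0$ in (M4) cannot be relaxed to boundedness, even for a unique optimum and a uniform density.

**Proposition 4.1.** *Let $\nu$ be uniform on $[0,1]$, let $t=1/2$, and use $m\to\infty$ equal intervals marked at their midpoints. Consider CCut, and let $Z\sim\mathcal N(0,16/243)$ and $N\sim\mathcal N(0,1)$ be independent.*

1. *If $m/\sqrt n\to\infty$, then $T_n\xrightarrow{D}Z$.*
2. *If $m/\sqrt n\to0$, then $T_n\xrightarrow{D}Z+\frac49|N|$ for even $m$, and $T_n\xrightarrow{D}Z-\frac49|N|$ for odd $m$.*
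3. *If $m$ is odd and $m/\sqrt n\to\kappa\in(0,\infty)$, then $T_n$ does not converge in law to $Z$.*

Thus a slowly refined CCut may have no limiting distribution at all.

### 4.2. Asymptotic testing

LMS test for cluster structure by comparing the empirical cut with that of the uniform distribution. Theorem 3.3 gives the law of this statistic under uniformity on growing nearest-neighbour grids. For $\rho\equiv1$, both (A1) and (A3) hold, with
$$r=d,\qquad\varsigma^2=2,\qquad\kappa_n=\sqrt{8n/L^5},$$
and $\vartheta_n=0$ for even $L$. Critical values therefore require no covariance matrix indexed by partitions.

## 5. Conclusion and discussion

At a fixed radius, refinement leaves the $\sqrt n$-theory of NCut intact, while CCut changes its behaviour when the cell masses cross $n^{-1/2}$. On nearest-neighbour grids both the rate and the type of the limit change.

Unlike LMS, we require compact support and treat specific balancing terms. We do not cover Minimum Cut, RCut at a fixed radius, CCut on nearest-neighbour grids, or radii between our two regimes. Theorem 3.3 relies on flat optimal interfaces, and the curved case remains open.

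## A. Appendix

Notation introduced in Sections A.4 and A.5 is local to them. The constant $C$ may change from line to line.

### A.1. Rounding and decoupling

For a symmetric kernel $r$, write $r\mu=\int r(\cdot,y)\,\mu(dy)$ and $r(\mu,\mu')=\mu'(r\mu)$. The norm $\|\cdot\|_2$ refers to $\nu$ or $\nu\otimes\nu$. Let $k_n(x,y)$ indicate that $x,y$ lie in adjacent cells, and let $\Delta_n(x,y)$ indicate that they lie in the same cell.

To include the bootstrap, let $P_n=\sum_lw_l\delta_{X_l}$, where either $w_l=1/n$, or $nw$ is uniform multinomial and independent of the sample. In both cases $\mathbb E|w|^2\le2/n$, and we write $\hat p_i=P_n(D_i)$.

For $Q\in\{\nu,P_n\}$, a *fractional partition* of $Q$ is a measure $0\le\mu\le Q$. Its cut is $k_n(\mu,Q-\mu)$, and its volumes are $a_1=k_n(\mu,Q)$ and $a_2=k_n(Q-\mu,Q)$. These define $\operatorname{Bal}(\mu)$ and $\mathrm{XC}_\mu(Q)$. A union of cells $S$ corresponds to $\mu=1_SQ$.

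**Lemma A.1.** *Write $q_i=Q(D_i)$ and $\mu(D_i)=x_iq_i$ with $x_i\in[0,1]$. Put $\bar q=\max q_i$ and $V=\sum q_i^2x_i(1-x_i)$. For NCut let $e=V$. For CCut let $e=2\bar q$ or, alternatively if $a_1\ne a_2$, let $e=V/|a_1-a_2|$. Then there is a random union of cells $S$ with*
$$\mathbb E\operatorname{cut}(S)\le\operatorname{cut}(\mu)+e,\qquad\mathbb E\operatorname{Bal}(S)\ge\operatorname{Bal}(\mu)-e,$$
*and $\mathbb E|\sum_i(1_{i\in S}-x_i)q_ig_i|\le2\sqrt{\bar q}$ whenever all $|g_i|\le1$.*

*Proof.* First include the cells independently, with probabilities $x_i$. There are no loops, so the expected cut is $\operatorname{cut}(\mu)$. The volumes are $a_1+\zeta$ and $a_2-\zeta$, where $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le V$. This settles NCut. If $\gamma=a_2-a_1>0$, the smaller volume is
$$a_1+\zeta-(2\zeta-\gamma)_+\ge a_1+\zeta-\zeta^2/\gamma,$$
which settles the case $e=V/\gamma$.

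For $e=2\bar q$, repeat the following step while two coordinates $x_i,x_j$ are fractional. Choose a line in these coordinates along which $a_1$ is constant. Jump to one of its two endpoints in $[0,1]^2$, with probabilities that make the increment $(h_i,h_j)$ centred.

Each step makes another coordinate integral. It raises the expected cut by at most $\mathbb E(q_i^2h_i^2+q_j^2h_j^2)$. By orthogonality of martingale increments, these bounds sum to at most $V\le\bar q/4$. Rounding the last coordinate changes the cut and the volumes by at most $\bar q$.

In both procedures, before any last rounding, the linear statistic is centred with variance at most $2V$. This gives the final claim. ∎

**Lemma A.2.** *Let $r$ be a symmetric measurable kernel with $|r|\le1$. There is a random variable $R_r\ge0$ with $\mathbb ER_r\le C\|r\|_2/\sqrt n$ such that every signed measure with $|\sigma|\le P_n+\nu$ satisfies*
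$$(P_n+\nu)|r\sigma|\le3\|r\sigma\|_2+R_r+|w|^2 .$$

*Proof.* Condition on $w$. Let $\varepsilon_l$ be independent fair $\{0,1\}$ variables, and put $\pi_\varepsilon=\nu+2\sum\varepsilon_lw_l\delta_{X_l}$. Write $\sigma=u(P_n+\nu)$ with $|u|\le1$, and set $\sigma_\varepsilon=u\pi_\varepsilon$.

The value $r\sigma(X_l)$ differs from $\mathbb E_\varepsilon[2(1-\varepsilon_l)r\sigma_\varepsilon(X_l)]$ by at most $w_l$. Hence
$$P_n|r\sigma|\le|w|^2+2\mathbb E_\varepsilon\nu|r\sigma_\varepsilon|+2\mathbb E_\varepsilon M_\varepsilon,\qquad
M_\varepsilon=\sup_u\Big|\sum_{\varepsilon_l=0}w_l(\delta_{X_l}-\nu)|r(u\pi_\varepsilon)|\Big|,$$
where the supremum is over the ball of radius $\sqrt3$ in $L^2(\pi_\varepsilon)$.

Given $\varepsilon$ and the points with $\varepsilon_l=1$, the other points are i.i.d. Symmetrization inserts random signs, and contraction then removes the inner absolute value. Each costs a factor 2 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). So the conditional mean of $M_\varepsilon$ is at most
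$$4\sqrt3\,\mathbb E\Big\|\sum_{\varepsilon_l=0}\pm w_lr(X_l,\cdot)\Big\|_{L^2(\pi_\varepsilon)}\le4\sqrt3\,|w|\Big(\iint r^2\,d\nu\,d\pi_\varepsilon\Big)^{1/2}.$$
Its mean is at most $C|w|\|r\|_2$.

Finally,
$$\mathbb E_\varepsilon\|r\sigma_\varepsilon-r\sigma\|_2\le M':=\Big(\sum w_l^2\|r(X_l,\cdot)\|_2^2\Big)^{1/2},$$
and $\mathbb EM'\le|w|\|r\|_2$. Take $R_r=2M'+2\mathbb E_\varepsilon M_\varepsilon$. ∎

### A.2. Proof of Lemma 2.1

Assumptions (M1)–(M3) give $\tau_n\to0$ and $\|k_n-k\|_2\to0$. By compactness, balls of radius $t/2$ centred in $D$ have mass at least $4\lambda$ for some $\lambda>0$. Hence $K1\ge4\lambda$, and $k_n\nu\ge3\lambda$ for large $n$.

Suppose $k_nQ\ge\lambda$ holds $Q$-a.e. and $\mu$ has mass $\alpha$. Then $k_n(\mu,\mu)\le\alpha^2\le\alpha a_1/\lambda$. Since the cut equals $a_1-k_n(\mu,\mu)$,
$$\mathrm{CC}_\mu(Q)\ge1-\frac\alpha\lambda,\qquad\mathrm{NC}_\mu(Q)\ge\frac{1-\alpha/\lambda}{k_n(Q,Q)}.\tag{A.1}$$
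The same holds for the complement, and for the kernel $k$.

For CCut, $f\equiv1/2$ gives $c\le1/2$. For NCut, choose two balls of diameter less than $t$ at distance greater than $t$. Let $h\neq0$ be small, constant on each ball and zero elsewhere, with $\nu(hK1)=0$. Then $\nu(hKh)>0$, and $f=1/2+h$ gives $c<1/k(\nu,\nu)$. Thus (A.1) shows that *partitions whose values have limit superior at most $c$ have balance bounded away from zero.*

The cut and the volumes are weakly continuous, because $K$ is compact. So $\mathcal F_*$ is nonempty and compact. Replacing $k$ by $k_n$ changes cuts and volumes uniformly by $o(1)$. Lemma A.1, applied to a minimizer, gives $\limsup\mathrm{XC}(\mathcal G_n)\le c$. The rest of part 1 follows by taking weak limit points.

For $f\in\mathcal F_*$ and $h\in\mathcal F$, the derivative of $\operatorname{cut}-c\operatorname{Bal}$ at $f$ towards $h$ is
$$\max_{\theta\in\Theta_f}\nu\big((h-f)(g_1^\theta-g_2^\theta)\big)\ge0 .$$
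By the minimax theorem, one $\theta$ works for all $h$. Taking $h=1\{g_1^\theta<g_2^\theta\}$ shows that it is a multiplier.

Let $D$ be connected. Then $c>0$. Otherwise $f$ would be a.e. $0$ or a.e. $1$ on each ball of radius $t/2$, and hence on $D$. Now
$$g_1^\theta-g_2^\theta=K(1-2f)-c(\theta_1-\theta_2)K1 .$$
Suppose there are two multipliers. At their midpoint, for some $\gamma>0$, this function is a.e. at most $-\gamma$ on $\{f>0\}$ and at least $\gamma$ on $\{f<1\}$. It is continuous by (M2), which contradicts connectedness. ∎

### A.3. Proof of Theorems 3.1 and 3.2

The multiplier is unique and has a closed graph, so it is continuous on $\mathcal F_*$. Work along a subsequence with epi-limit $\Gamma$. Limit points of population minimizers show that $\min_{\mathcal F_*}\Gamma=0$. For both choices of $P_n$, we prove
$$T_n=\min_{f\in\mathcal F_*}\{\sqrt n\,(P_n-\nu)(\psi_f)+\Gamma(f)\}+o_P(1).\tag{A.2}$$
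It suffices to prove this along a further subsequence of any given subsequence.

**Step 1: reduction to a deterministic statement.** Thin the subsequence so that $\|k_n-k\|_2,\|\Delta_n\|_2\le\epsilon_n^2$, where $\epsilon_n>0$ and $\sum\epsilon_n<\infty$. Enumerate the cells of all its partitions as $B_1,B_2,\dots$. With $l$ running through the subsequence, define
$$\phi(x)=\Big(k(x,\cdot),\ \big(2^{-i}1_{B_i}(x)\big)_i,\ \big(\epsilon_l^{-1}(k_l-k)(x,\cdot),\ \epsilon_l^{-1}\Delta_l(x,\cdot)\big)_l\Big).$$
This is a single map into a Hilbert direct sum of $\ell^2$ and copies of $L^2(\nu)$, and $\nu\|\phi\|^2<\infty$. Write $\|\sigma\|=\|\int\phi\,d\sigma\|$.

The map $f\mapsto\nu(f\phi)$ is Hilbert–Schmidt, and it is injective by (M3). So $f_n\to f$ in $\mathcal F$ if and only if $\|(f_n-f)\nu\|\to0$.

Let $R=\sum_l\epsilon_l^{-1}(R_{k_l-k}+R_{\Delta_l})$, so that $\mathbb ER=O(n^{-1/2})$. For $r\in\{k_l-k,\Delta_l\}$ and $|\sigma|\le P_n+\nu$, Lemma A.2 gives
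$$(P_n+\nu)|r\sigma|\le\epsilon_l(3\|\sigma\|+R)+|w|^2.\tag{A.3}$$

Define the positively homogeneous process
$$G_n(u_1,u_2)=\sqrt n\,(P_n-\nu)\big(\langle u_1,\phi\rangle\wedge\langle u_2,\phi\rangle\big).$$
Let $\mathbb B$ be the unit ball with its weak topology. The class $\{\langle u,\phi\rangle:u\in\mathbb B\}$ is Donsker by the central limit theorem in Hilbert space. Pairwise minima of a Donsker class with bounded means are Donsker, and the bootstrap empirical process of a Donsker class converges to the same Gaussian limit (van der Vaart and Wellner, 1996, Example 2.10.7 and Theorem 3.6.1). Hence $G_n$ is tight in $C(\mathbb B^2)$ for both choices of $P_n$. For the original sample it converges to a continuous Gaussian process.

Next, $\mathbb E\sum_i(Y_i/n-p_i)^4\le3\tau_n/n^2+n^{-3}$, so
$$\max_i|\hat p_i-p_i|=o_P(n^{-1/2}).\tag{A.4}$$
Hoeffding's inequality at each of the $n$ sample points gives $k_nP_n\ge2\lambda$ at all of them, with probability tending to one. Repeating both arguments conditionally on the sample covers the bootstrap, with $\lambda$ in place of $2\lambda$.

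We may therefore choose events of probability arbitrarily close to one on which:

- $G_n$ stays in a fixed compact subset of $C(\mathbb B^2)$;
- $\sqrt nR$ and $n|w|^2$ are bounded;
- (A.4) holds with a deterministic $o(n^{-1/2})$;
- $k_nP_n\ge\lambda$ at all sample points.

It suffices to show that the remainder in (A.2) vanishes along any sequence of outcomes in these events. Fix such a sequence. By compactness we may assume $G_n\to G$ uniformly on bounded sets. In particular, $\|P_n-\nu\|=O(n^{-1/2})$.

Write $g_i^\theta=\langle u_i^\theta,\phi\rangle$, using the first component of $\phi$. Put $z(f)=G(u_1^\theta,u_2^\theta)/\operatorname{Bal}(f)$, where $\theta$ is the multiplier of $f$. We must show $T_n\to\min_{\mathcal F_*}(z+\Gamma)$.

**Step 2: linearization.** Let $\mu_n$ be a fractional partition with $\zeta_n=\mu_n-f\nu$ and $\|\zeta_n\|\to0$. Let $|\sigma_n|\le P_n+\nu$ and $\|\sigma_n\|=O(s_n)$, where $s_n\ge n^{-1/2}$. We claim
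$$k_n(\sigma_n,\mu_n)=\sigma_n(Kf)+o(s_n).\tag{A.5}$$
For fixed $l$, the error equals
$$(k_n-k)(\sigma_n,\mu_n)+(k-k_l)(\sigma_n,\zeta_n)+k_l(\sigma_n,\zeta_n).$$
By (A.3), the first term is $o(s_n)$ and the second is at most $C\epsilon_ls_n+O(1/n)$ in absolute value. The third is at most $C_l\|\sigma_n\|\|\zeta_n\|$, because $k_l$ is a step kernel on finitely many $B_i$. Let $n\to\infty$ and then $l\to\infty$ to obtain (A.5).

In particular, the cut and volumes of $\mu_n$ converge to those of $f$.

**Step 3: transfer between sample and population.** Let $\{Q,Q'\}=\{\nu,P_n\}$. Read $\pm$ as $+$ if $Q'=P_n$, and as $-$ otherwise. Suppose that $\mu_n=1_{S_n}Q$ for unions of cells $S_n$, and that $\|\mu_n-f\nu\|\to0$ with $f\in\mathcal F_*$.

We show that for every $\epsilon>0$ there are $0\le\mu_n'\le Q'$ with $\|\mu_n'-\mu_n\|=O(n^{-1/2})$ and
$$\limsup\sqrt n\,\big(\mathrm{XC}_{\mu_n'}(Q')-\mathrm{XC}_{\mu_n}(Q)\big)\le\pm z(f)+\epsilon.\tag{A.6}$$

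For $0\le\mu'\le Q'$ put
$$\sigma=\mu'-\mu_n,\qquad\bar\sigma=(Q'-\mu')-(Q-\mu_n),\qquad\ell_\theta(\mu')=\sigma(g_1^\theta)+\bar\sigma(g_2^\theta).$$
If $\|\sigma\|=O(n^{-1/2})$, then (A.5) gives the following increments from $\mu_n$ to $\mu'$, up to $o(n^{-1/2})$:
$$
\begin{aligned}
\operatorname{cut}:&\quad\sigma(K(1-f))+\bar\sigma(Kf),\\
a_1:&\quad\sigma(K1)+(\sigma+\bar\sigma)(Kf),\\
a_2:&\quad\bar\sigma(K1)+(\sigma+\bar\sigma)(K(1-f)).
\end{aligned}
$$
The increment of the balance is at least $\min_{\theta\in\Theta_f}\theta\cdot(a'-a)-o(n^{-1/2})$. Since $\mathrm{XC}_{\mu_n}(Q)\to c$, we obtain
$$\mathrm{XC}_{\mu'}(Q')-\mathrm{XC}_{\mu_n}(Q)\le\max_{\theta\in\Theta_f}\frac{\ell_\theta(\mu')}{\operatorname{Bal}(f)}+o(n^{-1/2}).\tag{A.7}$$

Fix $\beta\in(0,1]$ and consider $\sqrt n\,\ell_\theta(\mu')+\frac\beta2n\|\sigma\|^2$. This function is affine in $\theta$. It is continuous and convex in $\mu'(\phi)$, which ranges over a compact convex set. It therefore has a saddle point $(\mu_n',\theta_n)$, minimizing in $\mu'$ and maximizing in $\theta$.

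Put $y_n=\sqrt n\,(\mu_n'-\mu_n)(\phi)$, $\tilde g_1=g_1^{\theta_n}+\beta\langle y_n,\phi\rangle$ and $g_2=g_2^{\theta_n}$. First-order optimality in $\mu'$ says
$$\mu_n'(\tilde g_1)+(Q'-\mu_n')(g_2)=Q'(\tilde g_1\wedge g_2).$$
On the other hand,
$$d_n:=\mu_n(\tilde g_1)+(Q-\mu_n)(g_2)-Q(\tilde g_1\wedge g_2)\ge0 .$$
Subtraction gives the exact identity
$$\sqrt n\,\ell_{\theta_n}(\mu_n')+\beta\|y_n\|^2+\sqrt n\,d_n=\pm G_n(u_1^{\theta_n}+\beta y_n,u_2^{\theta_n}).\tag{A.8}$$
The first term and the right side are bounded in absolute value by $C(1+\|y_n\|)$. Hence $\beta\|y_n\|\le C_0$, with $C_0$ independent of $\beta$, and $d_n\to0$. In particular, (A.7) applies to $\mu_n'$.

Let $\mathcal Z$ consist of the pairs $(\theta,v)$ with $\theta\in\Theta_f$ and $\|v\|\le C_0$ such that $g=g_1^\theta+\langle v,\phi\rangle$ satisfies
$$\nu\big(fg+(1-f)g_2^\theta-g\wedge g_2^\theta\big)=0 .$$
This set is weakly compact. Since $d_n\to0$, $\|\mu_n-f\nu\|\to0$ and $G_n$ is bounded, it contains all weak limit points of $(\theta_n,\beta y_n)$. By (A.8) and weak lower semicontinuity of the norm,
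$$\limsup\sqrt n\max_\theta\ell_\theta(\mu_n')\le\max_{(\theta,v)\in\mathcal Z}\big\{\pm G(u_1^\theta+v,u_2^\theta)-\|v\|^2/\beta\big\}.$$
A pair $(\theta,0)$ belongs to $\mathcal Z$ exactly when $\theta$ is the multiplier. As $\beta\to0$, the maximizing $v$ tends to zero, so the right side tends to $\pm z(f)\operatorname{Bal}(f)$. This proves (A.6).

We also need to round $\mu_n'$. Since $x(1-x)\le|x-b|$ for $b\in\{0,1\}$, the quantity $V$ of Lemma A.1 satisfies
$$V\le\sum_iQ'(D_i)\big|\mu_n'(D_i)-1_{i\in S_n}Q'(D_i)\big|\le Q'|\Delta_n(\mu_n'-\mu_n)|+\max_i|\hat p_i-p_i| .$$
By (A.3) and (A.4), this is $o(n^{-1/2})$, however slowly $m$ grows. Together with (M4), it follows that Lemma A.1 applies to $\mu_n'$ with $e=o(n^{-1/2})$ in every case.

**Step 4: upper bound.** Take $f\in\mathcal F_*$ with $\Gamma(f)<\infty$, and sets with $1_{S_n}\to f$ and $\Gamma_n(1_{S_n})\to\Gamma(f)$. Apply Step 3 with $Q=\nu$.

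Every union of cells satisfies $\operatorname{cut}\ge\mathrm{XC}(\widehat{\mathcal G}_n)\operatorname{Bal}$ in the empirical graph. Taking expectations over the rounding gives $\mathrm{XC}(\widehat{\mathcal G}_n)\le\mathrm{XC}_{\mu_n'}(P_n)+o(n^{-1/2})$. Therefore $\limsup T_n\le z(f)+\Gamma(f)+\epsilon$.

**Step 5: lower bound.** Pass to a subsequence attaining $\liminf T_n$. Let $S_n$ be an empirical minimizer and $\mu_n=1_{S_n}P_n$.

The convex set $\{\mu(\phi):0\le\mu\le Q\}$ has support function $u\mapsto Q(\langle u,\phi\rangle_+)$. As $G_n$ is bounded, these sets for $Q=P_n$ and $Q=\nu$ are at Hausdorff distance $O(n^{-1/2})$. So $\|\mu_n-f\nu\|\to0$ along a further subsequence, for some $f\in\mathcal F$. Steps 2 and 4 and (A.1) show that $f\in\mathcal F_*$.

Apply Step 3 with $Q=P_n$, and round $\mu_n'$ to a random set $S$. Testing against continuous functions, (M3) and the last claim of Lemma A.1 show that $1_S\to f$ in probability. The first condition of epi-convergence and $\Gamma_n\ge0$ then give
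$$\liminf\sqrt n\,\mathbb E\big[\operatorname{cut}(S)-\mathrm{XC}(\mathcal G_n)\operatorname{Bal}(S)\big]\ge\Gamma(f)\operatorname{Bal}(f).$$
By Lemma A.1, $\liminf\sqrt n\,(\mathrm{XC}_{\mu_n'}(\nu)-\mathrm{XC}(\mathcal G_n))\ge\Gamma(f)$. With (A.6), this yields $\liminf T_n\ge z(f)+\Gamma(f)-\epsilon$, and (A.2) is proved.

**Conclusion.** Theorem 3.1(1) follows by continuous mapping. If $\mathcal F_*=\{f,1-f\}$, then $\psi_f=\psi_{1-f}$, and $\Gamma$ drops out of (A.2). This gives part 2 along the full sequence.

For Theorem 3.2, subtract the expansion for the sample from the expansion for the resample. Up to $o_P(1)$, the difference is the centred and scaled bootstrap mean of the bounded function $\psi_f$. The conditional central limit theorem completes the proof. ∎

### A.4. Proof of Proposition 4.1

**The continuum problem.** The complementary kernel $1-k$ has degree $\bar d(x)=|x-1/2|$. Let $b$ be the cut of $f$ for this kernel, and suppose $0<\alpha=\nu(f)\le1/2$. Then $b\le1/8$ and $b\le\nu(f\bar d)\le\alpha/2$. Since $\operatorname{cut}(f)=\alpha(1-\alpha)-b$ and $\operatorname{vol}(f)=\alpha-\nu(f\bar d)$,
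$$\operatorname{cut}(f)-\tfrac13\operatorname{vol}(f)\ge\tfrac23\big(\alpha-\tfrac32\alpha^2-b\big)\ge0 .$$
Equality requires $\alpha=1/2$ and $b=1/8$, so that $f$ separates almost every pair at distance greater than $1/2$. Thus $c=1/3$, and $f=1_{[0,1/2]}$ is the only minimizer up to complement.

Its balance is $3/8$, its multiplier is $(1/2,1/2)$, and
$$\psi_f(x)=\tfrac{16}9\big(\min(x,1-x)-\tfrac14\big),\qquad\operatorname{Var}_\nu\psi_f=\tfrac{16}{243}.$$
Theorem 3.1 gives part 1.

**A discrete identity.** Now let $m=O(\sqrt n)$ and $c_n=\mathrm{CC}(\mathcal G_n)$, and let $S_*$ consist of the first $\lfloor m/2\rfloor$ cells. By (A.4), $m\hat p_i\to1$ uniformly in probability. By Lemma 2.1(1), in both graphs we may therefore restrict to sets with $\nu(S\triangle S_*)=o(1)$.

For $Q\in\{\nu,P_n\}$ with cell masses $q_i$, let $e(S)$ be the sum of $q_iq_j$ over unordered nonadjacent pairs of distinct cells in $S$. Put $x=Q(S)-1/2$ and $U=e(S)+e(S^c)$. Then
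$$\operatorname{cut}(S)=\tfrac14-x^2-e(D)+U,$$
$$\tfrac12\big(\operatorname{vol}(S)-\operatorname{vol}(S^c)\big)=(1-\tfrac1m)x-e(S)+e(S^c)+O\big(\max_i|q_i-\tfrac1m|\big).$$
Set $h(s)=c_n(1-1/m)s-s^2$ and $A(Q)=\frac14-e(D)-\frac{c_n}2\operatorname{vol}(D)$. Exactly for $\nu$, and up to a uniform $o_P(n^{-1/2})$ for $P_n$,
$$(1-c_n)U\le\operatorname{cut}(S)-c_n\operatorname{Bal}(S)-A(Q)-h(|x|)\le2U.\tag{A.9}$$

Let $x_0=0$ for even $m$ and $x_0=1/(2m)$ for odd $m$. In the population, $|x|\ge x_0$, while $S_*$ has $|x|=x_0$ and $U=0$. As $h$ is increasing near zero, $S_*$ is optimal and $A(\nu)=-h(x_0)$.

Use $\operatorname{vol}(D)=1-\sum q_i^2-2e(D)$ and the Hoeffding decomposition of $e(D)$. This gives
$$\sqrt n\,\big(A(P_n)-A(\nu)\big)=\tfrac38Z_n+o_P(1),\qquad Z_n=\sqrt n\,(P_n-\nu)(\psi_f).$$
Put $N_n=2\sqrt n\,(P_n-\nu)(S_*)$. By the symmetry of $\psi_f$, $(Z_n,N_n)$ converges to the independent pair $(Z,N)$.

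**Rearranging cells does not help when $m=o(\sqrt n)$.** Let $m\bar d_i$ count the other cells not adjacent to $i$. Each integer value occurs at most twice. Every nonadjacent pair is separated by $S_*$ and satisfies $\bar d_i+\bar d_j\ge1/2$. For $B=S\triangle S_*$, the population value of $U$ therefore satisfies
$$U=\sum_{i\in B}\frac{\bar d_i}m-2e(B)\ge\big(1-4\nu(B)\big)\sum_{i\in B}\frac{\bar d_i}m .$$
The empirical value differs by a factor $1+o_P(1)$.

Replacing $(P_n-\nu)(S)$ by $(P_n-\nu)(S_*)$ changes $h(|x|)$ by at most $\sum_B|\hat p_i-p_i|$. After using the term $(1-c_n)U$ in (A.9), the loss is at most
$$\sum_i\Big(|\hat p_i-p_i|-\frac{\bar d_i}{4m}\Big)_+ .$$
The errors $\hat p_i-p_i$ are identically distributed, with variance at most $1/(nm)$. So this sum has mean $O((nm)^{-1/2}+m/n)=o(n^{-1/2})$. Since the balance tends to $3/8$,
$$T_n=Z_n+\tfrac83\sqrt n\Big[\min_{x\in x_0+\mathbb Z/m,\ |x|\le1/10}h\Big(\Big|x+\frac{N_n}{2\sqrt n}\Big|\Big)-h(x_0)\Big]+o_P(1).\tag{A.10}$$
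The upper bound here uses $S_*$ and, for odd $m$, also its union with the middle cell. Both sets have $U=0$. The term with brackets is $\frac49|N_n|+o_P(1)$ for even $m$, and $-\frac49|N_n|+o_P(1)$ for odd $m$. This proves part 2.

In part 3, intervals within $O_P(1)$ cells of $S_*$ have $U=O_P(m^{-2})$. So (A.10) remains valid as an upper bound. That bound converges to
$$Z-\tfrac89\Big[\tfrac1{2\kappa}-\operatorname{dist}\big(\tfrac N2,\ \tfrac1{2\kappa}+\tfrac1\kappa\mathbb Z\big)\Big],$$
which is almost surely smaller than $Z$. Hence $\liminf\mathbb P(T_n\le0)>1/2$. ∎

### A.5. Proof of Theorem 3.3

Put $\rho_i=mp_i$ and $\zeta_i=m(\hat p_i-p_i)$. Rescale the edge weights to $\omega_{ii'}=m^2\hat p_i\hat p_{i'}/\int\rho^2$, and let $\omega^0$ be the population version.

Given a coordinate direction, write cells as $(j,y)$, with layer $j\in[L]$ and column $y\in[L]^{d-1}$. Let $\omega_{j,y}$ be the weight joining $(j,y)$ to $(j+1,y)$. Let $\chi'_y$ be the cell average of the product of the transverse factors of $\chi$. For a function $g$ on columns, set
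$$\langle g\rangle=L^{1-d}\sum_y\chi_y'g_y,\qquad\operatorname{TV}(g)=\sum_{y\sim y'}|g_y-g_{y'}| .$$
A bar denotes the unweighted average over columns. The norms $\|\cdot\|_q$ refer to that average, and $|S|$ is Lebesgue measure.

**Step 1: concentration.** For fixed coefficient vectors $\alpha,\alpha'$, with probability $1-O(n^{-4})$,
$$\Big|\sum_i\alpha_i\zeta_i\Big|\le C|\alpha|\sqrt{\frac mn}\log n,\qquad\Big|\sum_{i\sim i'}\alpha'_{ii'}\zeta_i\zeta_{i'}\Big|\le C|\alpha'|\frac mn\log^{3/2}n.\tag{A.11}$$

To see this, first take independent Poisson counts. Then $|\zeta_i|\le C\sqrt{m\log n/n}$ except with probability $n^{-20}$, and truncating there changes the means by $O(n^{-10})$. Apply Hoeffding's inequality, splitting the edges into $2d$ matchings for the second bound. Conditioning the total count to be $n$ multiplies probabilities by $O(\sqrt n)$.

We use (A.11) for $O(n)$ coefficient vectors. In particular, $\max|\zeta_i|=o_P(1)$. We claim also that, with probability tending to one, for all directions, all $j$ and all $g$,
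$$\Big|\sum_y(\omega_{j,y}-\omega^0_{j,y})(g_y-\langle g\rangle)\Big|\le\eta\operatorname{TV}(g).\tag{A.12}$$

Let $\mathcal L$ be the graph Laplacian of $[L]^{d-1}$. For an oriented edge $e$ put $u_e=\mathcal L^+(1_{e^+}-1_{e^-})$, so that
$$g-\bar g=\sum_e(g_{e^+}-g_{e^-})u_e .$$
The cosine eigenvectors, indexed by $p\in\{0,\dots,L-1\}^{d-1}$, have eigenvalues $\lambda_p\asymp|p|^2/L^2$. Their squared increments along an edge are at most $CL^{1-d}\lambda_p$. Hence
$$m|u_e|^2\le CL^3\sum_{p\ne0}|p|^{-2}\le CL^{\max(d,3)}\log L .$$
Also $|\bar g-\langle g\rangle|\le CL^{2-d}\operatorname{TV}(g)$, by the Poincaré inequality. Apply (A.11) to the edge noise tested against each $u_e$ and against the constant vector $L^{2-d}$. The resulting bounds tend to zero by (A2), which proves (A.12).

**Step 2: unions of layers.** In Steps 2–4 we work on these events, with $n$ large. Constants depend only on $\chi$ and $d$.

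Let $\operatorname{Cut}(S)$ be $L^{1-d}$ times the $\omega$-weight of the cut. Let $v(S)$ be the fraction of the empirical volume in $S$ for NCut, and the fraction of cells for RCut. Let $\hat c$ be the minimum of $\operatorname{Cut}/(v(1-v))$, and put
$$F=\operatorname{Cut}-\hat c\,v(1-v)\ge0 .$$
For small $\eta$, all edge weights exceed some $c_0>0$, and $\hat c\le C$.

Consider a union of layers with $N\ge2$ changes of side. Let $A_1\subset\dots\subset A_N$ be the slabs ending at these changes, and put $v_l=v(A_l)$. Counting the changes between two independent $v$-distributed layers gives
$$v(1-v)\le\sum_lv_l(1-v_l)-v_1(1-v_N).\tag{A.13}$$
Thus $F\ge\sum_lF(A_l)+\hat cv_1(1-v_N)$.

If $\hat cv_1$ or $\hat c(1-v_N)$ is at most $c_0/2$, then $F\ge c_0/2$. Otherwise $F\ge c_0^2/(4\hat c)$. Since also $F\ge c_0N-\hat c/4$, there is $c_1>0$ with
$$F\ge c_1N\qquad\text{whenever }N\ge2.\tag{A.14}$$

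**Step 3: minimizers are close to slabs.** Let $P_\chi(A)=\sum_a\int\chi\,d|\partial_a1_A|$ be the weighted $\ell^1$-perimeter inside the cube. Let $c_\chi$ be the minimum of $P_\chi(A)/\operatorname{Var}_\chi(1_A)$ over sets $\{x_a\le s\}$.

Apply (A.13) on each coordinate line, integrate, and use the Efron–Stein inequality $\operatorname{Var}\le\sum_a\mathbb E\operatorname{Var}_a$. This gives $P_\chi(A)\ge c_\chi\operatorname{Var}_\chi(1_A)$ for all sets of finite perimeter.

Equality in Efron–Stein forces $1_A$ to be a sum of univariate functions. Being two-valued, it then depends on one coordinate, and (A.13) permits only one change of side. So the nontrivial equality cases are sets $\{x_a\le s\}$ and their complements, with $s\in[2s_0,1-2s_0]$ for some $s_0>0$.

For unions of cells,
$$\operatorname{Cut}(S)=(1+O(\eta))P_\chi(S),\qquad v(S)=\int_S\chi+O(\eta),\qquad v(S)\le C|S| .$$
The relative isoperimetric inequality keeps both sides of a minimizer bounded away from zero in measure. Along any sequence with $\eta\to0$ and $L\to\infty$, compactness in BV and lower semicontinuity show that limit points of minimizers are nontrivial equality cases.

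Consequently, given $\delta>0$, the following holds for small $\eta$ and large $n$. Every minimizer $S$, or its complement, is within measure $\delta$ of a slab $A$ with position in $[s_0,1-s_0]$.

**Step 4: minimizers are slabs.** Use the direction of $A$, and write $f=1_S$. Introduce:

- $H=L^{1-d}\sum_j\operatorname{TV}(f_{j,\cdot})$, the transverse perimeter;
- $N_y$, the number of changes in column $y$, and $E=\langle N1_{N\ge2}\rangle$;
- $S^y$, the union of the layers $j$ with $f_{j,y}=1$;
- $T$, the union of the layers in which $S$ has a majority;
- $z_y$, the fraction of column $y$ lying in $S\triangle T$.

Let $q=d/(d-1)$. Relative isoperimetry in each layer gives
$$\|z\|_q\le\frac1L\sum_j\|(f-1_T)_{j,\cdot}\|_q\le CH.\tag{A.15}$$
As $T$ is a closest union of layers to $S$, we have $\|z\|_1\le\delta$ and $|T\triangle A|\le2\delta$. Since $0\le z\le1$,
$$\|z\|_2^2\le\|z\|_q^q\le C\delta^{1/d}H.\tag{A.16}$$

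We first compare cuts. Transverse edges contribute at least $c_0H$ to $\operatorname{Cut}(S)$. With $g_{j,y}=|f_{j+1,y}-f_{j,y}|$, the other edges contribute
$$\langle\operatorname{Cut}(S^y)\rangle+L^{1-d}\sum_{j,y}(\omega_{j,y}-\chi'_y\bar\omega_j)g_{j,y}.$$
By (A.12), replacing $\omega$ by $\omega^0$ in the last sum costs at most $2\eta H$.

The coefficients $b_{j,y}=\omega^0_{j,y}-\chi'_y\bar\omega^0_j$ sum to zero over $y$. By (A1), $|b_{j,y}|\le C\eta$ and $|b_{j+1,y}-b_{j,y}|\le C\eta/L$. Let $J$ be the number of layers in $T$. We bound $|\sum_jb_{j,y}g_{j,y}-b_{J,y}|$ in three cases.

- If the column has the form $1\cdots10\cdots0$, its change is within $Lz_y$ of $J$. The bound is $C\eta z_y$.
- If it is constant or has the form $0\cdots01\cdots1$, then $z_y\ge s_0-2\delta$. The bound is again $C\eta z_y$.
- If $N_y\ge2$, the bound is $C\eta N_y$.

Summing over columns,
$$\operatorname{Cut}(S)\ge\langle\operatorname{Cut}(S^y)\rangle+c_0H-C\eta(H+E).\tag{A.17}$$

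We next compare volumes. Write $v(S)=m^{-1}\sum\beta_{j,y}f_{j,y}$. The numbers $\beta_{j,y}-\chi'_y\bar\beta_j$ are bounded and sum to zero over $y$. They are $O(\eta)$ outside the boundary columns, which form a fraction $O(1/L)$. So their $\|\cdot\|_d$-norm is at most $C\eta$ for large $L$.

Hölder's inequality and (A.15) now give $|v(S)-\langle v(S^y)\rangle|\le C\eta H$. Also $|v(S^y)-v(T)|\le Cz_y$, so (A.16) bounds the variance of $v(S^y)$. Hence
$$v(S)(1-v(S))\le\big\langle v(S^y)(1-v(S^y))\big\rangle+C(\eta+\delta^{1/d})H .$$
Together with (A.14) and (A.17), this yields
$$0=F(S)\ge(c_1-C\eta)E+(c_0-C\eta-C\delta^{1/d})H .$$
Choose $\delta$ and then $\eta$ small. Then $H=E=0$, so $S$ is a slab or the complement of one. The same proof, without noise, applies to $\mathcal G_n$.

**Step 5: Gaussian approximation of the slab values.** Since $\rho\in C^2$, the normalized population cuts and volumes of slabs are Riemann sums with error $O(1/L)$. Their difference quotients in $j/L$, up to order two, converge locally uniformly in $(0,1)$ to the corresponding derivatives. Boundary columns contribute only $O(1/L)$.

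By (A3), $j_n/L=s_*+O(L^{-1/2})$. Moreover, uniformly for $j=o(L)$,
$$\gamma_{n,j}:=\frac1\varsigma\sqrt{\frac nL}\left(\frac{\mathrm{XC}_{A_{1,j_n+j}}(\mathcal G_n)}{\mathrm{XC}(\mathcal G_n)}-1\right)=\kappa_n\big(j^2-2j\vartheta_n+o(j^2)\big).\tag{A.18}$$
For all $|j|\ge2$, the relative population excess is at least a constant times $j^2/L^2$. In directions $a>r$ it is bounded away from zero.

By (A.11), every slab value has relative sampling error $O(\sqrt{L/n}\log n)$. So only the slabs $A_{a,j_n+j}$ with $a\le r$ and
$$|j|\le M_n:=2+(L^5/n)^{1/4}\log n$$
can be optimal. Note that $M_n/L\to0$. Call the layers bordering their interfaces *active*.

Put $U_{a,j}=L^{1-d}\sum\rho_i\zeta_i$. The sum runs over the cells of layer $j_n+j$ in direction $a$ that lie in no active layer of another direction. Expanding the ratio and using (A.11), the relative sampling error of $A_{a,j_n+j}$ is, uniformly,
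$$\frac{U_{a,j}+U_{a,j+1}}{w_1(s_*)}+\sqrt{\frac Ln}\left[\ell_{a,j}+O\Big(\sqrt{\frac mn}\log^{3/2}n+\sqrt{\frac Ln}\log^2n\Big)\right].$$
The linear form $\ell_{a,j}=\sum\alpha_i\zeta_i$ collects the volume terms, the omitted cells and the changes of coefficients. It satisfies $|\alpha|\sqrt{m/n}=O(\sqrt{M_n/L})$.

If $L\le n^{1/6}$, then $M_n$ is bounded, and Chebyshev's inequality makes the bracket uniformly $o_P(1)$. If $L>n^{1/6}$, then $M_n/L$ is polynomially small in $n$. In that case (A.11) and (A2) make the bracket uniformly $o_P(1/\sqrt{\log n})$.

Now replace the sample size by an independent Poisson variable of mean $n$. This changes each layer by $O_P(\sqrt n/L)$ points, uniformly, and each $U_{a,j}$ by $O_P(n^{-1/2})$. The $U_{a,j}$ become independent. They have coefficients $O(L/n)$ in the counts, and variance
$$\big(1+O(\sqrt{M_n/L})\big)\frac Ln\int_{\{x_1=s_*\}}\rho^3 .$$

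The $L^1$ Berry–Esseen theorem bounds the Wasserstein distance of a standardized independent sum from $\mathcal N(0,1)$ by a constant times the sum of third absolute moments (Chen et al., 2011, Chapter 4). By infinite divisibility, this gives $O(\sqrt{L/n})$ for each standardized $U_{a,j}$. Couple them separately to independent normal variables. The total expected error is $O(\sqrt{L^3/n})=o(1/\log^2n)$.

Therefore
$$W_n=\min_{a\le r,\ |j|\le M_n}\{\xi_{a,j}+\gamma_{n,j}\}+o_P(1),$$
and the remainder is $o_P(1/\sqrt{\log n})$ when $L>n^{1/6}$.

**Step 6: the three limits.** Parts 1 and 2 follow from (A.18), since $\sup_j|\xi_{a,j}|/(1+|j|)<\infty$ almost surely.

In part 3 we have $L>n^{1/6}$, $b_n\to\infty$, $b_n=O(\sqrt{\log n})$ and $b_n\kappa_n\to0$. Let $\Psi$ be the standard normal tail function, and put $u_j=b_n+x/b_n+\gamma_{n,j}$. Use Mills' ratio, with $\Psi(u+\gamma)\le\Psi(u)e^{-u\gamma}$ for domination. A Riemann sum gives
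$$\sum_{a\le r}\sum_{|j|\le M_n}\Psi(u_j)\sim r\Psi(b_n)e^{-x}\sqrt{\frac\pi{b_n\kappa_n}}\longrightarrow e^{-x}.$$

The events $\{\xi_{a,j}<-u_j\}$ have uniformly vanishing probabilities. They are independent across $a$ and $1$-dependent in $j$. Two neighbouring events occur together with probability at most
$$\Psi\big((u_j+u_{j+1})/\sqrt3\big)=o\big(\Psi(u_j)+\Psi(u_{j+1})\big),$$
uniformly in $j$.

Under such local dependence, the error of Poisson approximation is bounded by a constant times the sum, over dependent pairs, of the joint probabilities of distinct events and the products of marginal probabilities (Arratia et al., 1989, Theorem 1). This sum tends to zero. So the probability that none of the events occurs tends to $\exp(-e^{-x})$, which is part 3. ∎
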